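# On design of a survivable network for any k link failures: A Gomory–Hu theorem for k commodities and an O(log k) approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study protection networks that must carry the traffic of any $k$ failed links. The network is undirected, link costs are linear but otherwise arbitrary, and protection links do not fail. Traffic may be split over paths of any length and routed afresh in each scenario. We prove that every capacitated network on $n$ nodes has a family of $O(kn\log n)$ cuts with the following property: any $k$ commodities, of any sizes, that overload none of these cuts can be routed with congestion $O(\log k)$. This congestion bound is best possible. As a consequence, a randomized algorithm finds a protection network within a factor $O(\log k)$ of the optimum in expected polynomial time, with $k$ part of the input. The best previous polynomial-time guarantee known to us is $O(\min\{k,\log n\})$.

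*Keywords:* Survivability; Dynamic routing; Network synthesis; Multi-commodity flows; Approximation algorithms

## 1. Introduction

When links of a communication network fail, their traffic can be moved to a separate protection network. For a single failure, the design of this network rests on the work of Gomory and Hu [1]. They solved the synthesis problem for equal link costs. They also showed that in any network, $n-1$ cuts decide whether any one requirement can be carried. Gibbens and Kelly [2] adapted the synthesis to paths of at most two links.

Several failures are much harder to handle, because the displaced requirements compete for capacity and the number of scenarios grows rapidly. Ouveysi and Wirth [3] met this difficulty for two failures, equal costs and two-link paths. They used the Gomory–Hu construction to remove most scenarios from the linear program, and found by experiment that little was lost. Hassin and Levin [4] later reduced the size of the exact two-commodity program. These papers suggest a general question. Is there a small structure, like that of Gomory and Hu, that accounts for all $k$-failure scenarios at once?

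We answer this question for every $k$ and arbitrary link costs. As in [1], and unlike [2,3], we put no limit on path length. We show that $O(kn\log n)$ cuts determine the congestion of every $k$-commodity demand up to a factor $O(\log k)$, and we obtain an $O(\log k)$ approximation for the design problem.

Two polynomial-time guarantees were available before. Multiplying an optimal single-failure network by $k$ gives a factor $k$. Tree embeddings give a factor $O(\log n)$, by an argument attributed to Gupta (see [5,6]). Both methods fix the routes in advance, and Section 3.5 shows that any method that does so can lose a factor $\Omega(k)$.

The closest structural results are the following. If *all* cuts are checked, $k$ commodities can be routed with congestion $O(\log k)$ [7,8]. Räcke's decompositions [9] give polynomially many cuts that serve all demands, with a factor $O(\log n)$; see [10] for recent work on single trees. Anand et al. [11] approximate sparsest cut and small set expansion within the logarithm of the number of cut edges. Our factor depends only on the number of commodities, however widely the capacities and requirements vary.

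The proof borrows several ideas. Lemma 1 is a two-ended form of the rerouting argument of Conforti, Hassin and Ravi [12]. The partitioning in Procedure C follows Sidiropoulos's embedding of shortest paths into trees [13], which builds on [14,15]. Buying a random sample of routes comes from [16], and the passage from lengths to congestion comes from [9]. The dyadic stopping rule and the Lipschitz extension formula in Section 4.1 are standard tools of analysis.

## 2. Optimal solution approach

Let $G=(V,E)$ be the undirected graph of possible protection links, with $n$ nodes and $m$ edges. It may be complete. All data are non-negative rationals, and $2\le k\le n^2$. All constants in $O(\cdot)$ are absolute.

A *commodity* $(s,t,b)$ asks for a flow of value $b$ between $s$ and $t$. A *demand* $D$ is a list of commodities. Given capacities $c$, the *congestion* of $D$ is the least $\alpha$ for which $D$ has a fractional routing within the capacities $\alpha c$. For $S\subset V$, let $c(S)$ and $D(S)$ be the capacity and the demand crossing the cut $S$. We say that $D$ *respects* a family $\mathcal C$ of cuts if $D(S)\le c(S)$ for all $S\in\mathcal C$. A demand of congestion at most one respects every cut.

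Let $r_{ij}$ be the traffic displaced when the original link $ij$ fails, and let $a_e$ be the cost of one unit of capacity on $e\in E$. A vector $y\in\mathbb R_+^E$ is a *protection network* if every set of at most $k$ of the commodities $(i,j,r_{ij})$ can be routed within $y$. We wish to minimize $\sum_e a_ey_e$.

The direct linear program contains a multi-commodity flow for each of up to $\binom{n(n-1)/2}{k}$ scenarios. We compare our solution with the lower bound

$$Z^{\rm cut}=\min\Big\{\sum_e a_ey_e:\ y\ge0,\ \ y(S)\ge f(S)\text{ for all }S\subset V\Big\},\tag{1}$$

where $f(S)$ is the largest demand that a scenario sends across $S$. Thus $f(S)$ is the sum of the $k$ largest requirements crossing $S$.

**Theorem 1.** *Every undirected capacitated network has a family $\mathcal C$ of $O(kn\log n)$ cuts such that every demand with at most $k$ commodities that respects $\mathcal C$ has congestion $O(\log k)$.*

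*Such a family can be found in expected polynomial time, with error probability at most $1/n$. A family of polynomial size with the same property can be found in expected polynomial time without error. The polynomials do not depend on $k$.*

**Theorem 2.** *In the model above, a protection network of cost $O(\log k)\,Z^{\rm cut}$ can be found in expected polynomial time. The same holds for any set of scenarios, each with at most $k$ commodities, for which $f(S)$ can be computed in polynomial time.*

Theorem 2 also gives an $O(\log k)$ approximation for dynamic routing under budgeted uncertainty [17], where all pairs have nominal traffic and at most $k$ of them deviate upwards. One applies the theorem to the deviations and routes the nominal traffic on cheapest paths. The optimal cost of each part is at most the optimal cost of the whole.

## 3. Approximate solution

### 3.1. Preliminaries

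Let $\lambda(s,t)$ be the maximum flow value between $s$ and $t$. We use the following theorem of Gomory and Hu [1]. There is a weighted tree on $V$, computable in polynomial time, such that $\lambda(s,t)$ is the least weight on the tree path from $s$ to $t$. Each tree edge defines a cut whose capacity equals its weight.

The *$\theta$-classes* are the components left after deleting the tree edges of weight less than $\theta$. Two nodes lie in the same $\theta$-class exactly when $\lambda\ge\theta$. In particular, a cut of capacity less than $\theta$ splits no $\theta$-class.

The next statement handles commodities of comparable size. It is proved in Section 4.

**Proposition 1.** *Let $U\subseteq V$ have at least two nodes, with $\lambda(u,u')\ge2$ for all distinct $u,u'\in U$. Let $T\ge2$ be an integer. In expected time polynomial in the input size and $T$, one can find families $\mathcal C_1,\dots,\mathcal C_N$, each of at most $2|U|$ cuts, with the following property. Every demand between nodes of $U$ that has total value at most $T$ and respects at least $N/2$ of the families has congestion at most $\alpha(T)$, where $\alpha(T)=O(\log T)$ is a positive integer.*

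### 3.2. The cut family

Put
$$M=Ck^4,\qquad T=2kM^2,\qquad \alpha=2\alpha(T)=O(\log k),$$
where the absolute integer constant $C$ is large enough that $M\ge2\alpha k^3$.

A pair $s,t$ has *level* $p\in\mathbb Z$ if $M^p\le\lambda(s,t)<M^{p+1}$. A *block* is a pair $(p,K)$ in which $K$ is an $M^{p-1}$-class containing a pair of level $p$.

**Procedure A:**

*Step 1.* Put the $n-1$ Gomory–Hu cuts into $\mathcal C$.

*Step 2.* For each block $(p,K)$, choose one *representative* from every $M^{p+2}$-class contained in $K$. Call the set of representatives $U_{p,K}$.

*Step 3.* For each block, apply Proposition 1 to $U_{p,K}$, measuring capacities in units of $M^{p-1}/2$.

*Step 4.* For each block, draw $\lceil C'k\log n\rceil$ of the resulting families independently and uniformly, where $C'$ is a large constant. Add their cuts to $\mathcal C$.

In the *full version* of the procedure, Step 4 adds all the families.

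### 3.3. The main algorithm

*Step 1.* Set the budget $z=0$.

*Step 2.* Run the ellipsoid method [18] on the constraints of (1) together with $\sum a_ey_e\le z$. At each trial point $y$, first check non-negativity and the budget. Then apply the full version of Procedure A to the capacities $y$.

*Step 3.* If some $S\in\mathcal C$ has $y(S)<f(S)$, return this constraint to the ellipsoid method. If there is no such cut, output $(4\alpha+2)y$ and stop.

*Step 4.* If the ellipsoid method reports infeasibility, increase $z$ and go to Step 2. The first positive budget is a lower bound on the possible positive values of $Z^{\rm cut}$. Each later budget is twice the previous one.

### 3.4. Combining commodities of different sizes

The following lemma shows that a small demand needs to displace very little of a large one, even when each of them alone saturates the links they share.

**Lemma 1.** *Let $D$ and $D'$ each be routable within $c$, and let $D$ have total value $b$. Reduce every commodity of $D'$ by $2b$, or to zero if it is smaller. Then $D$ and the reduced $D'$ can be routed together within $c$.*

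**Proof.** Scale the data and replace edges by parallel unit edges. We may then assume that $D$ is routed on $b$ edge-disjoint *small* paths, and that $D'$ is also routed on edge-disjoint paths.

Take one commodity of $D'$, with source $s$ and paths $Q_1,Q_2,\dots$. We mark edges of the small paths, working inwards from both ends of each path. The *tip* of an end is the last edge marked from that end. If $Q_i$ contains marked edges, its *gate* is the one nearest to $s$ along $Q_i$. An end is *served* if its tip is a gate.

While some small path has an unmarked edge and an unserved end, mark the next edge from that end. Gates only move towards $s$, and a tip is never advanced while it is a gate. Hence every gate is always a tip. When the process stops, at most $2b$ of the $Q_i$ therefore contain marked edges. Discard those paths.

Keep each small path that is completely marked. Every other small path has both ends served. From each of its ends, follow the marked edges to the endpoint of the gate nearer to $s$, and then follow the corresponding $Q_i$ back to $s$. Join the two halves at $s$ and remove cycles. Distinct ends use distinct $Q_i$, and the portions of the $Q_i$ used are unmarked. The new small paths are therefore edge-disjoint, and they avoid the retained $Q_i$.

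Repeat this for each commodity of $D'$. The new small paths use only edges of the previous small paths and of the paths just discarded. They therefore continue to avoid all paths retained earlier. ∎

**Proof of Theorem 1.** We first count the cuts. The number $|U_{p,K}|-1$ is positive and equals the number of Gomory–Hu edges in $K$ with weight in $[M^{p-1},M^{p+2})$. Each tree edge is counted for at most three values of $p$. Hence $\sum|U_{p,K}|\le6n$, and Procedure A returns $O(kn\log n)$ cuts.

Next fix a block, with its units. Call a demand *rounded* if it has at most $k$ commodities on $U_{p,K}$, has total value at most $T$, and has all values in $\{1,2,4,\dots\}$. There are $n^{O(k)}$ rounded demands. By Proposition 1, each one with congestion above $\alpha(T)$ respects fewer than half of the families. A union bound now shows that, with probability at least $1-1/n$, in every block all such demands violate $\mathcal C$. In the full version this is certain. We assume from now on that it holds.

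Let $D$ have at most $k$ commodities and respect $\mathcal C$. The Gomory–Hu cuts give $b\le\lambda(s,t)$ for each commodity $(s,t,b)$. Route the commodities with $b\le\lambda(s,t)/k$ along scaled maximum flows. Together they cause congestion at most one.

Every other commodity belongs to a block $(p,K)$, where $p$ is its level, and satisfies
$$M^p/k<b<M^{p+1}.\tag{2}$$
Move its ends to their representatives along scaled maximum flows. All these moves together cause congestion at most $2k/M\le1$.

Let $D_{p,K}$ be the moved demand of the block. It respects $\mathcal C$. Indeed, a cut of capacity less than $M^{p+2}$ separates no node from its representative, and every other cut can carry the whole of $D_{p,K}$. In the units of the block, the values of $D_{p,K}$ exceed one and sum to at most $T$. Rounding them down to powers of two shows that $D_{p,K}$ is routable within $\alpha c$. It remains to combine the blocks.

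*Blocks of the same level $p$.* At most $k$ blocks carry demand. Any two of them are separated by a cut of capacity less than $M^{p-1}$, which splits neither class. Remove all flow paths that use an edge of one of these cuts. By (2), each commodity loses at most
$$\tfrac12\alpha k^2M^{p-1}\le M^p/(4k)\le b/4.$$
The remaining paths of different blocks are disjoint. Thus three quarters of every commodity of level $p$ can be routed simultaneously within $\alpha c$.

*Different levels.* Treat the even levels in increasing order. When level $p$ is reached, the earlier levels have total value at most $kM^{p-1}$. Apply Lemma 1 in the capacities $\alpha c$, with the flow already routed as the small demand. That flow keeps its values, and each commodity of level $p$ loses at most $2kM^{p-1}\le b/4$. Hence half of every commodity of even level can be routed simultaneously within $\alpha c$. The same holds for the odd levels.

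The congestion of $D$ is therefore at most $4\alpha+2$. The running time is polynomial because there are $O(n)$ blocks and $T=O(k^9)$. ∎

**Proof of Theorem 2.** When the main algorithm stops, every scenario respects the family computed for $y$. By the preceding proof, $(4\alpha+2)y$ is a protection network.

All constraints given to the ellipsoid method are valid. After polynomially many trial points, it therefore either reaches an output or proves that $z<Z^{\rm cut}$. The constraints of (1) have polynomial encoding length, so $Z^{\rm cut}$ is zero or lies between $2^{-\rm poly}$ and $2^{\rm poly}$. Hence polynomially many budgets are tried, and the last is at most $2Z^{\rm cut}$. The scenarios were accessed only through $f$. ∎

### 3.5. An example

The routing in Lemma 1 depends on the whole scenario. A variant of the diamond graphs of [19] shows that some dependence on the scenario is necessary.

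Let $A=4k$ and $L=\lfloor k/2\rfloor$. Let $G_0$ be one edge, and obtain $G_{i+1}$ by replacing every edge of $G_i$ by $A$ parallel paths of two edges. Take $G=G_L$, with cost $2^{-L}$ on every edge. For $1\le i\le L$, put a requirement $A^{-i}$ between the ends of each edge of $G_i$.

The capacities $y_e=A^{-L}$ cost one, and for each $i$ they carry all requirements of stage $i$ together. Applying Lemma 1 from the smallest requirements upwards routes half of any $k$ requirements. Thus $2y$ is a protection network of cost two.

Now suppose that each requirement has a fixed, possibly split, route. A requirement of stage $i$ starts at the middle node of a two-edge path of $G_i$. Call the part of $G$ that replaces this path its *region*. The route incurs cost at least $(2A)^{-i}$ inside the region, and there are $(2A)^i$ requirements of stage $i$. Each edge lies in the regions of $2L\le k$ requirements, so its capacity must cover the sum of their flows. The design therefore costs at least $\lfloor k/2\rfloor$.

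## 4. Tree synthesis

This section proves Proposition 1. In Sections 4.1–4.3, $H$ is a connected graph with unit edge lengths, distance $d$, and positive capacities $c$ of total value $W$. The set $U$ of *terminals* has at least two nodes, and $\lambda\ge1$ between any two of them. In particular $|U|\le2W$.

**Definition 1.** A *tree scheme* consists of a set $B$ of edges of $H$, a tree $\mathcal T$ whose vertices are positioned at nodes of $H$, and a map $\pi$ from nodes of $H$ to vertices of $\mathcal T$. For each terminal $u$, the vertex $\pi(u)$ must be positioned at $u$. Let $d_B$ be the distance in $H$ when the edges of $B$ have length zero. The length of a tree edge is the $d_B$-distance between the positions of its ends. The *cost* of the scheme is
$$T|B|+\sum_{xy\in E(H)}c_{xy}\,d_{\mathcal T}(\pi(x),\pi(y)).$$

**Proposition 2.** *A random tree scheme of expected cost $O(W\log T)$ can be constructed in expected polynomial time.*

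We first choose nearly straight sequences of nodes, called guides, in successive rounds. We then build the tree along them.

### 4.1. Construction of the guides

Put $q(x)=1+d(x,U)$. Fix a terminal $u_0$ and set $Z_0=\{u_0\}$. Given $Z_j$, let $h_j(x)=d(x,Z_j)$.

**Definition 2.** In round $j$, a node $x$ is *live* if $h_j(x)\ge4q(x)$, and *active* if $h_j(x)\ge256q(x)$. Let $E_j$ be the set of edges with both ends live. For active $x$, let $v_j(x)$ be the power of two in $(h_j(x)/512,\ h_j(x)/256]$. A *$j$-path* $P$ is a simple path that starts at an active node $x$ and stops on first reaching distance $v_j(x)$ from $x$. Its *value* is $v(P)=v_j(x)$.

A node $y$ on such a path has $q(y)\le h_j(x)/128$ and $h_j(y)\ge h_j(x)/2$. Hence every $j$-path lies in $E_j$.

**Procedure B** (round $j$, performed while $U\not\subseteq Z_j$):

*Step 1.* Solve the following linear program over $j$-paths:
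$$V_j=\max\Big\{\sum_Pw_Pv(P):\ w\ge0,\ \sum_{P\ni e}w_P\le c_e\text{ for all }e\Big\}.$$
This is a flow problem with one commodity per active node, so we may take a solution with polynomially many paths. Let $\ell_j\ge0$ be an optimal dual solution. Then $\ell_j(P)\ge v(P)$ for every $j$-path, and $\sum c_e\ell_j(e)=V_j$.

*Step 2.* Divide each path $P$ of the solution as follows. Let $P(t)$ be its first node at distance $t$ from its start. For a dyadic interval $I=[t,t']\subseteq[0,v(P)]$ of length at least one, let $P[I]$ be the subpath from $P(t)$ to $P(t')$. Call $I$ *winding* if $P[I]$ has $d$-diameter greater than $32|I|$.

The *pieces* of $P$ are the maximal winding intervals, together with the unit intervals contained in no winding interval. The *stations* of $P$ are the nodes $P(t)$ at the endpoints of the pieces.

*Step 3.* Select each path independently with probability $\min\{1,2^{17}w_P\}$. The sequence of stations of a selected path is a *guide*.

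*Step 4.* Scan the terminals outside $Z_j$ in non-increasing order of $h_j$. Select $u$ unless a terminal $u'$ already selected in this step has $d(u,u')\le h_j(u')/128$. Each selected terminal is a guide with one station.

*Step 5.* Obtain $Z_{j+1}$ by adding to $Z_j$ the stations of all these guides.

For a guide $g$ of round $j$, let $o_g$ be its first station, and call $s(g)=h_j(o_g)$ its *size*. The distance to a guide means the distance to its nearest station.

The interval $[0,v(P)]$ is not winding. The parent of a maximal winding interval is not winding either, so every piece satisfies $\operatorname{diam}P[I]\le64|I|$. For stations $p,p'$ of $g$, let $\operatorname{len}_g(p,p')$ be the sum of the distances between consecutive stations from $p$ to $p'$. Then
$$\operatorname{len}_g(p,p')\le64\,|d(o_g,p)-d(o_g,p')|\le64\,d(p,p').\tag{3}$$

Step 4 gives $h_{j+1}(u)\le h_j(u)/127$ for every terminal $u$. Hence every node satisfies
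$$h_{j+1}(x)\le d(x,U)+\frac{h_j(x)+d(x,U)}{127}.\tag{4}$$
In particular, $h_{j+1}(x)\le h_j(x)/2$ whenever $x$ is live. After $J=O(\log|V(H)|)$ rounds we have $U\subseteq Z_J$, and no node is live. We put $V_J=0$ and $\ell_J=0$.

Define $\ell_j^*(e)=\ell_j(e)+1$ if $e$ has an end that is not active in round $j$, and $\ell_j^*(e)=\ell_j(e)$ otherwise.

**Lemma 2.** *The following hold for $0\le j\le J$.*

*(a) Every path $Q$ from $x$ to $y$ satisfies $d(x,y)\le\ell_j^*(Q)+h_j(y)/255$.*

*(b) For every function $\psi$ that is 1-Lipschitz for $d$, one can compute a function $\tilde\psi$ with $\psi\le\tilde\psi\le\psi+h_j/255$ and $|\tilde\psi(x)-\tilde\psi(y)|\le\ell_j^*(xy)$ on every edge.*

*(c) If active terminals $u_i$ have pairwise disjoint balls of radii $h_j(u_i)/256$, then $\sum_ih_j(u_i)\le512V_j$.*

**Proof.** (a) Walk along $Q$. At an inactive node, take one edge. At an active node $z$, take the next $j$-path if the rest of $Q$ begins with one. In either move, the displacement is at most the $\ell_j^*$-length used. If no move is possible at $z$, then $d(z,y)\le h_j(z)/256$, which implies $d(z,y)\le h_j(y)/255$.

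(b) Let $d^*$ be the distance for the lengths $\ell_j^*$, and put
$$\tilde\psi(x)=\min_z\{\psi(z)+h_j(z)/255+d^*(z,x)\}.$$
The edge bound is immediate. Taking $z=x$ gives the upper bound, and (a) gives the lower bound.

(c) Send a unit flow from each $u_i$ to $u_0$, and stop its paths when they first reach distance $v_j(u_i)$ from $u_i$. These flows lie in disjoint balls, so together they are feasible in Step 1. ∎

### 4.2. The total cost of the guides

Define
$$\Phi_j=\sum_{e\in E_j}c_e\,\ell_{j+1}^*(e).$$

**Lemma 3.** *Each of $\sum_jV_j$, $\sum_j\Phi_j$ and $\sum_gs(g)$ has expectation $O(W)$.*

**Proof.** Let $F_j$ be the total capacity of the edges of $E_j$ that have an end $y$ with $h_{j+1}(y)<2^{11}q(y)$. Such a node stays live for only $O(1)$ further rounds, since its distance to $Z_j$ halves in each of them. Thus
$$\sum_jF_j=O(W),\qquad \Phi_j\le V_{j+1}+F_j.\tag{5}$$

Condition on the rounds before $j$. Give each piece $I$ of each path $P$ of the solution, whether selected or not, the *mass* $w_P|I|$. The masses sum to $V_j$. For a given piece, let $x$ be its first station and put $h=h_{j+1}(x)$. We assign the piece to the first of the following cases that applies.

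*Case a: $I$ is winding and $h\le1024|I|$.* Some node of $P[I]$ is at distance more than $16|I|$ from $x$. Lemma 2(a) gives $\ell_{j+1}^*(P[I])\ge8|I|$. The paths lie in $E_j$ and their weights respect the capacities, so these pieces have mass at most $\Phi_j/8$.

In the remaining cases, $|I|=1$ or $|I|<h/1024$.

*Case b: $h<512q(x)$.* Each of the first $|I|$ nodes $y$ of $P[I]$ is within distance $q(x)/2$ of $x$. Hence $h_{j+1}(y)<513q(x)\le1026q(y)$. At least $|I|$ edges of $P[I]$ are therefore counted in $F_j$, and these pieces have mass at most $F_j$.

*Case c: the paths with a station at distance less than $h$ from $x$ have total weight at least $2^{-15}$.* Consider the smallest ball about $x$ that contains stations of paths of total weight at least $2^{-15}$. This ball is determined before Step 3. The case can occur only if none of those paths is selected, which has probability at most $e^{-4}$. The expected mass of these pieces is therefore at most $V_j/4$.

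*Case d: all other pieces.* Here $|I|\le h$. Scan the first stations of these pieces in non-increasing order of $h_{j+1}$. Choose a station unless it is at distance less than $\eta_i=h_{j+1}(x_i)$ from an already chosen station $x_i$. Assign each piece to its own first station if that was chosen, and otherwise to a station that excluded it.

The pieces assigned to $x_i$ belong to paths of total weight less than $2^{-15}$. On any one path, their left endpoints differ by less than $2\eta_i$, and each has length at most $\eta_i$. Their mass is therefore at most $3\cdot2^{-15}\eta_i$.

The balls of radius $\eta_i/3$ about the $x_i$ are disjoint. Let $u_i$ be a terminal nearest to $x_i$. Since $\eta_i\ge512q(x_i)$, we have $d(x_i,u_i)\le\eta_i/512$ and $\eta_i/2\le h_{j+1}(u_i)\le2\eta_i$, and $u_i$ is active in round $j+1$. Lemma 2(c) applies and gives $\sum\eta_i\le1024V_{j+1}$. These pieces thus have mass at most $V_{j+1}/8$.

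Adding the four cases and using (5), we obtain
$$\tfrac34\,\mathbb E V_j\le\tfrac14\,\mathbb EV_{j+1}+\tfrac98\,\mathbb EF_j,$$
where quantities after the last round are zero. Summing over $j$ gives $\mathbb E\sum V_j=O(W)$. The bound on $\sum\Phi_j$ now follows from (5).

In round $j$, the selected paths have expected total size $O(V_j)$. The selected active terminals have total size at most $512V_j$, by Lemma 2(c). An inactive terminal has size less than 256, and no terminal is selected twice. Since $|U|\le2W$, the last claim follows. ∎

### 4.3. Construction of the tree

Give every guide an independent uniform label in $[0,1]$. Call the guide *bought* if its label is at most $1/T$. Two bought guides $g,g'$, of any rounds, are *neighbours* if they have stations within distance $2^{13}\min\{s(g),s(g')\}$.

Let $B$ consist of shortest paths between consecutive stations of each bought guide, together with one shortest connecting path for each edge of a spanning forest of the neighbour relation. Root this forest and charge each connecting path to the child. This shows that $|B|=O(\sum_{g\text{ bought}}s(g))$. By Lemma 3,
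$$\mathbb E\,[T|B|]=O(W).\tag{6}$$

For a guide $g$ of round $j$, apply Lemma 2(b), with index $j+1$, to the functions $d(\cdot,g)$ and $d(o_g,\cdot)$. Call the resulting functions $\mu_g$ and $\varphi_g$, respectively. To *slice a set along $g$ at width $\rho$* means to partition it according to $\lfloor\varphi_g(x)/\rho+\xi\rfloor$, with a fresh uniform $\xi\in[0,1]$.

**Definition 3.** A *cluster* of round $j$ and *scale* $R$, a power of two, is a set $Y$ of nodes with a tree vertex positioned at one of them. It must satisfy:

(C1) $R/4<h_j(x)\le2R$ for all $x\in Y$.

(C2) Either $\operatorname{diam}Y\le512R$, or there is a component of $(V(H),B)$ such that every $x\in Y$ is within $2R$ of a bought guide of size at least $R$ lying in that component.

Start with a root $\pi(u_0)$ positioned at $u_0$. Choose $\beta_0$ uniformly in $[1/2,1)$. For $R=1,2,4,\dots$, each non-empty set $\{x:\beta_0R<h_0(x)\le2\beta_0R\}$ is a cluster of round 0 and scale $R$. Join its vertex to the root. Then process every cluster as follows.

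**Procedure C** (for a cluster $Y$ of round $j$ and scale $R$):

*Step 1.* If $R\le32$, give each $x\in Y$ a leaf $\pi(x)$ positioned at $x$, join it to the vertex of $Y$, and stop.

*Step 2.* Choose $\tau$ uniformly in $[R/256,R/128]$. Map every $x\in Y$ with $d(x,U)>\tau$ to the vertex of $Y$. These nodes take no further part.

*Step 3.* Choose $\beta$ uniformly in $[1/2,1]$, and consider the radii $\rho=R/8,R/16,\dots,1$ in turn. A guide $g$ of round $j$ *covers* $x$ if $\mu_g(x)\le\beta\rho$. The *state* of $x$ is "bought" if a bought guide covers it, and "free" if no guide covers it. Otherwise its state is the covering guide of least label.

At the first radius, all remaining nodes leave $Y$. At each later radius, the nodes whose state changes leave their current *group*. Nodes that leave the same parent set with the same new state are treated together:

- If the new state is an unbought guide $g$, slice them along $g$ at width $\rho$. Each slice is a group. Its *spine* is a new tree path positioned at consecutive stations of $g$, running from the first to the last station within $\rho$ of the slice.
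- If the new state is "bought", they form one group. Its spine is a single vertex, positioned at a station of a bought guide covering one of them. This can happen only at the first radius.
- If the new state is "free", slice them at width $\rho$ along their previous guide. If their previous state was "bought", keep them together instead. Each resulting set becomes a cluster of round $j+1$ and scale $\rho$.

Join each new spine or cluster vertex to its parent by one tree edge. If the parent is $Y$ or a bought group, use the parent's single vertex. Otherwise use a vertex of the parent's spine within distance $2\rho$ of a member of the new set.

*Step 4.* After radius 1, give each node $x$ still in a group a leaf $\pi(x)$ positioned at $x$. Join it to a spine vertex within distance 1 of $x$, or to the single spine vertex if the group is bought.

Scales strictly decrease, and Step 2 removes no terminal. The construction therefore ends with a tree scheme, once the following lemma is established.

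**Lemma 4.** *The nodes that reach Step 3 are live in round $j$, and none is free at the first radius. The new clusters satisfy (C1) and (C2). If $x$ belongs to a set formed at radius $\rho$, then $\pi(x)$ is within tree distance $O(\rho)$ of the vertex to which that set is joined. The same holds for the initial clusters, with $\rho=R$.*

**Proof.** A node that reaches Step 3 has $d(x,U)\le R/128$, and so it is live by (C1). By (4), $h_{j+1}(x)\le R/32<h_j(x)$. Its nearest guide $g$ of round $j$ is therefore at distance $h_{j+1}(x)$, and
$$\mu_g(x)\le\tfrac{256}{255}\,h_{j+1}(x).\tag{7}$$
This guide covers $x$ at radius $R/8$.

Suppose that $x$ becomes free at radius $\rho$. Then (7) gives $h_{j+1}(x)>\rho/4$. Since $x$ was covered at radius $2\rho$, we also have $h_{j+1}(x)\le2\rho$. This proves (C1).

Two members of a slice along $g$ are within $2\rho$ of stations $p,p'$ of $g$. Their distances from $o_g$ differ by at most $2\rho$, by Lemma 2(b). Hence $|d(o_g,p)-d(o_g,p')|\le6\rho$. By (3), the slice has diameter at most $388\rho$, and a spine has length at most $384\rho$. This proves (C2) for sliced clusters.

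A guide of round $j$ within $R/8$ of $Y$ has a station $p$ with $h_j(p)\ge R/8$. All its stations lie within $s(g)/256$ of $o_g$, so its size is at least $R/9$. Under the first alternative of (C2) for $Y$, any two such bought guides are neighbours. Under the second, each is a neighbour of a guide in the given component. In both cases they all lie in one component of $(V(H),B)$. A cluster leaving the bought group has scale $\rho\le R/16$, so it satisfies the second alternative of (C2).

These estimates show that every spine or joining edge made at radius $\rho$ has length $O(\rho)$. For the first radius we also use that $Y$ has $d_B$-diameter at most $512R$. The radii at which a given node enters new sets at least halve each time, and leaf edges have length $O(1)$. Summing these lengths proves the last assertions. ∎

**Proof of Proposition 2.** Fix all the guides and an edge $xy$ of $H$. Follow $x$ and $y$ until they are first treated differently. If this never happens, they have the same image under $\pi$.

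The initial partition can separate them only at $O(1)$ scales $R$. At each of these, the probability is $O(1/R)$ and the resulting tree distance is $O(R)$. The same is true of Step 2 over all rounds, because it can separate them only when $R=\Theta(q(x))$. Separation in Step 1 or Step 4 gives tree distance $O(1)$, using (3) for Step 4. All these events contribute $O(1)$ in expectation.

Suppose that they are separated in Step 3 of round $j$, at radius $\rho$. Then $xy\in E_j$, and their tree distance is $O(\rho)$. If the common parent has a single vertex, this is Lemma 4. Otherwise both nodes are eventually attached to the parent's spine at stations within $O(\rho)$ of $x$, and (3) bounds the part of the spine between those stations.

It remains to bound the expected value of this radius. Condition on the clusters of round $j$ and on Step 2. The labels of the guides of round $j$ are still independent and uniform. Put $\delta=\ell_{j+1}^*(xy)$. We distinguish two cases.

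*Case a: the states of $x$ and $y$ differ.* Order the guides of round $j$ as $g_1,g_2,\dots$ by increasing
$$b_g=\min\{\mu_g(x),\mu_g(y)\}.$$
Call $g_i$ a *record* if it is unbought and has the least label among $g_1,\dots,g_i$. The expected number of records is at most
$$\sum_{i\ge1}\frac{(1-1/T)^i}{i}=\ln T.\tag{8}$$

If exactly one of $x,y$ has the state "bought", the first bought guide in this order covers exactly one of them. If neither has that state, take the guide of least label that covers at least one of them. It covers exactly one, and it is a record. Thus $b_g\le\beta\rho<b_g+\delta$ holds for a record or for the first bought guide.

The intervals $[\rho/2,\rho]$ have disjoint interiors, so for each $g$,
$$\sum_\rho\rho\,\Pr[b_g\le\beta\rho<b_g+\delta]\le2\delta.$$
Since $\beta$ is independent of the labels, this case contributes $O(\delta\log T)$.

*Case b: $x$ and $y$ enter the same new state but different slices.* Every unbought guide that becomes the state of $x$ is a record for the order given by $\mu_g(x)$. No state is entered twice, because the set of covering guides only shrinks. By (8), $x$ takes part in at most $1+\ln T$ slicings in expectation. A slicing at width $\rho$ separates $x$ and $y$ with probability at most $\delta/\rho$. This case also contributes $O(\delta\log T)$.

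Summing over edges and rounds bounds the expected value of $\sum c_{xy}d_{\mathcal T}(\pi(x),\pi(y))$ by
$$O(W)+O(\log T)\,\mathbb E\sum_j\Phi_j.$$
Lemma 3 and (6) complete the proof. ∎

### 4.4. From trees to cuts

**Proof of Proposition 1.** Delete the edges of capacity less than $1/m$, and put $c'_e=\min\{c_e,T\}$ on the others. Every cut $S$ that separates two terminals then satisfies
$$c'(S)\ge1,\qquad\min\{c(S),T\}\le2c'(S).\tag{9}$$
We work in the component containing $U$.

Let positive integer lengths $l_e$ be given. Form $H$ by subdividing each edge $e$ into $l_e$ edges of capacity $c'_e$, so that $W=\sum c'_el_e$. By Proposition 2 and Markov's inequality, an expected constant number of trials gives a tree scheme of cost at most $\gamma W$, where $\gamma=O(\log T)$.

Through $\pi$, each tree edge $t$ defines a cut of $H$. Let $\kappa_t$ be its capacity. Its restriction to the original nodes has $c'$-capacity at most $\kappa_t$. The tree edges induce at most $2|U|$ non-trivial bipartitions of $U$. For each bipartition, keep a corresponding restricted cut of least $c'$-capacity. These cuts form one family.

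Represent each tree edge by a shortest path for $d_B$. Give an edge of $H$ the *load* $T$ if it lies in $B$. Otherwise give it the sum of $\kappa_t$ over the tree edges whose paths use it. These loads sum to the cost of the scheme. For an original edge $e$, let $L_e$ be the minimum of $T$ and the loads of its $l_e$ parts. Then
$$\sum_el_eL_e\le\gamma\sum_el_ec'_e.\tag{10}$$

Let $D$ be a demand on $U$, of total value at most $T$, that respects the family. Route it along the tree. By (9), each tree edge $t$ carries at most $2\kappa_t$. Replace the tree edges by their paths, and shorten each resulting walk to a simple path. No edge then carries more than $T$. A simple path between terminals uses either all parts of a subdivided edge or none. Hence $D$ is routable within the capacities $2L$.

We now repeat the construction with changing lengths. Put $\omega=mT$, so that $L_e\le\omega c'_e$. Start with weights $z_e=1$. In each of $N=\lceil\omega\log_2(2m)\rceil$ iterations, use the lengths
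$$l_e=\Big\lceil\frac{\omega z_e}{c'_e\sum_{e'}z_{e'}}\Big\rceil,$$
and then multiply $z_e$ by $1+L_e/(\omega c'_e)$.

These lengths satisfy $\sum l_ec'_e\le2\omega$. By (10), the total weight grows by a factor of at most $1+2\gamma/\omega$ in each iteration. Let $L^1,\dots,L^N$ be the load vectors obtained. Since $1+x\ge2^x$ on $[0,1]$,
$$2^{\sum_iL_e^i/(\omega c'_e)}\le m\exp(2\gamma N/\omega),$$
and therefore
$$\frac1N\sum_iL_e^i\le(1+3\gamma)c'_e.$$
If $D$ respects at least $N/2$ of the families, average the corresponding routings. The result has congestion at most $4(1+3\gamma)=O(\log T)$. ∎

## 5. Complexity analysis

### 5.1. Running time

Each block needs $O(mT\log 2m)$ iterations, with $T=O(k^9)$. In each iteration the lengths satisfy $l_e\le m^2T$, so $H$ has polynomial size. Procedure B solves $O(\log|V(H)|)$ linear programs of polynomial size. In Procedure C, each node enters $O(\log|V(H)|)$ sets. The random real numbers are used only in polynomially many comparisons, and their bits can be generated as needed. No step enumerates scenarios, and no exponent depends on $k$.

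Once the protection network is built, the routing for an actual failure is found by solving one multi-commodity flow problem.

### 5.2. Lower bounds

The standard expander example [7,8] shows that the logarithm cannot be removed. Take a bounded-degree expander on $\Theta(k)$ nodes, with unit costs, and put unit requirements on $k$ disjoint pairs at distance $\Omega(\log k)$. A constant capacity on every edge satisfies all cuts, at total cost $O(k)$. Every routing uses total capacity $\Omega(k\log k)$. Hence the factor in Theorem 1 is optimal even if all cuts are checked, and the factor in Theorem 2 is optimal relative to $Z^{\rm cut}$.

For general scenario sets there is also a computational barrier. Under the Exponential Time Hypothesis, Al-Najjar et al. [6] rule out a polynomial-time ratio $o(\log n/\log\log n)$ for polyhedral demand sets. Their instances are covered by Theorem 2 with $k=n^2$. Under the randomized form of that hypothesis, the guarantee for general scenario sets therefore cannot be improved to $o(\log k/\log\log k)$. We do not prove such a hardness result for the $k$-failure scenarios themselves.

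## 6. Conclusions

In an undirected network, $O(kn\log n)$ cuts account for all $k$-commodity demands, and they do so as accurately in the worst case, up to a constant factor, as all cuts together. With fractional dynamic routing on unrestricted paths, this gives a polynomial-time design for any $k$ link failures whose cost is within $O(\log k)$ of the optimum.

The constants in the construction are large, and we have not implemented it. It remains open whether the cuts of a single tree suffice with a factor polylogarithmic in $k$, and whether a stronger lower bound gives a better approximation for the $k$-failure problem.
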